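# Fixed support positive-definite modification of covariance matrix estimators with optimal Frobenius error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to make a regularized covariance matrix estimator positive definite without changing its support or losing its accuracy. The linear shrinkage of Choi, Lim, Roy and Park at most doubles the spectral error. Its Frobenius guarantee, however, needs an extra assumption on the estimated eigenvalues, and without it the error can grow by a factor of order $\sqrt p$ on every support. We remove this assumption. First, we give an explicit modification that keeps the spectral factor 2 and has Frobenius factor $\sqrt m$, where $m$ cliques suffice to partition each component of the support. For every perfect support graph, this is exactly the best constant of any fixed support method. Second, when the true eigenvalues lie between $2\epsilon$ and $K\epsilon$, a localized version has Frobenius factor $1+4K^{1/4}$ for every banded estimator, whatever the dimension and bandwidth. The exponent $1/4$ is optimal. Third, among supports made of cliques joined along a graph of bounded degree, we characterize those that admit a dimension-free factor. All bounds are deterministic, and the true matrix need not be sparse.

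## 1. Introduction

Thresholding, banding and tapering give accurate estimators of large covariance matrices (Bickel and Levina, 2008a,b; Cai et al., 2010). They act entry by entry, so their output need not be positive definite (PD). One would like a second step that restores definiteness and keeps both the selected zeros and the error bounds.

Choi et al. (2016) proposed such a step, the fixed support positive-definite (FSPD) estimator. Given an estimator $\widehat\Sigma$ of $\Sigma$ and a cut-point $\epsilon>0$, it shrinks $\widehat\Sigma$ toward a multiple of the identity until the smallest eigenvalue reaches $\epsilon$. Let $\gamma_1\le\dots\le\gamma_p$ and $\widehat\gamma_1\le\dots\le\widehat\gamma_p$ be the eigenvalues of $\Sigma$ and $\widehat\Sigma$. Their main result (Theorems 2 and 3 there) uses the assumptions

$$
\textbf{(A1)}\quad \epsilon<\gamma_1,
\qquad\qquad
\textbf{(A2)}\quad \frac{|\widehat\gamma_1-\gamma_1|}{\{\sum_i(\widehat\gamma_i-\gamma_i)^2/p\}^{1/2}}=O_P(1).
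$$

Under (A1), the spectral error grows by a factor of at most 2. Under (A1) and (A2), the Frobenius error grows by a factor $O_P(1)$. Assumption (A2) asks an extreme eigenvalue to be estimated as well as an average one, and it can fail for standard estimators.

We determine what can be achieved without (A2).

1. An explicit estimator, the *clique lift*, has both guarantees above. Under (A1) alone it also has Frobenius factor $\sqrt m$, where each component of the support is partitioned into at most $m$ cliques (Theorem 1).
2. On a connected support, the square of the best possible Frobenius factor lies between the independence number and the Lovász number. For perfect graphs, the clique lift attains the optimum exactly (Theorem 2).
3. If $2\epsilon\le\gamma_1\le\gamma_p\le K\epsilon$, a *windowed lift* of any banded estimator has Frobenius factor $1+4K^{1/4}$. Its spectral factor is at most $2+1/K$, and at most 2 when $\|\widehat\Sigma\|_2\le K\epsilon$. For bandwidth $h$, the best Frobenius factor has order $\min\{(p/h)^{1/2},K^{1/4}\}$ (Theorems 3 and 4).
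4. For cliques joined along graphs of bounded degree, dimension-free factors exist for all $K$ if and only if the subgraphs of the joining graphs form a hyperfinite class (Theorem 5).

Section 2 reviews earlier work and shows why linear shrinkage must be replaced. Sections 3 and 4 develop the two estimators. Section 5 treats precision matrices, and Section 6 concludes.

**Notations:** Matrices are real and symmetric. We write $\langle A,B\rangle=\operatorname{tr}(AB)$. The spectral, Frobenius and Schatten $q$-norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{(q)}$, with $1\le q\le\infty$. Choi et al. divide the Frobenius norm by $\sqrt p$; we do not, which changes no error ratio. The positive spectral part of $B$ is $B_+$, and $B[W]$ is the principal submatrix on $W$.

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal L_G$ be the space of matrices that vanish at all nonadjacent pairs $i\ne j$, and let $\pi_G$ be the orthogonal projection onto it. We always take $\widehat\Sigma\in\mathcal L_G$ and put

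$$
\mathcal S_0=\{B:B\succeq\epsilon I\},\qquad
\mathcal S_G=\mathcal S_0\cap\mathcal L_G,\qquad
E=\widehat\Sigma-\Sigma .
$$

We never assume $\Sigma\in\mathcal L_G$.

## 2. Regularization, definiteness and Frobenius error

### 2.1 Existing PD estimators

Raising the small eigenvalues of $\widehat\Sigma$ to $\epsilon$ gives its Frobenius projection onto $\mathcal S_0$ (Higham, 1988). Under (A1) this does not increase the Frobenius error, but it generally destroys the zeros. Adding a multiple of the identity, as in El Karoui (2008), keeps the zeros and is a limiting case of FSPD.

Rothman (2012), Xue et al. (2012) and Liu et al. (2014) impose definiteness within an $\ell_1$-penalized problem. Their estimators are tied to that problem and do not preserve the support of an arbitrary initial estimator. Bien et al. (2016) show that convex banding is PD with high probability when $\gamma_1$ is at least of order $h\sqrt{\log p/n}$. Our bounds also cover inputs that are far from PD.

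Guillot and Rajaratnam (2012) and Damase and Pascoe (2026) establish obstructions to preserving definiteness by entrywise thresholding. We know of no earlier determination of the optimal error factor for fixed support modification.

### 2.2 The cost of linear shrinkage

No choice of shrinkage parameters removes (A2).

**Proposition 1.** *Let $p$ be even, and let $\Sigma$ be diagonal with $p/2$ entries $2\epsilon$ and $p/2$ entries $4\epsilon$. If $\widehat\gamma_1\le\epsilon/2$, then every $\Phi=a\widehat\Sigma+bI\in\mathcal S_0$ with $a\in[0,1]$ satisfies*

$$\|\Phi-\Sigma\|_{\rm F}\ge\epsilon\sqrt p/6-\|E\|_{\rm F}.$$

*Proof.* Put $u=1-a$. Feasibility gives $b\ge\epsilon(1+u)/2$, that is, $(b-3u\epsilon)+\tfrac52u\epsilon\ge\epsilon/2$. By Cauchy–Schwarz,

$$p^{-1}\|bI-u\Sigma\|_{\rm F}^2=(b-3u\epsilon)^2+(u\epsilon)^2\ge\epsilon^2/29 .$$

The claim follows from $\Phi-\Sigma=aE+(bI-u\Sigma)$. ∎

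For any $G$, form $\widehat\Sigma$ by lowering one entry $2\epsilon$ to $\epsilon/2$ and putting tiny values on the edges. Then $\|E\|_{\rm F}\le2\epsilon$, so linear shrinkage multiplies the error by at least $\sqrt p/12-1$.

The loss also occurs with $n$ Gaussian observations from this $\Sigma$. Banding with a fixed bandwidth gives $\|E\|_{\rm F}/\sqrt p=O_P(n^{-1/2})$ for every $p$. If $p$ grows fast enough, some sample variance is below $\epsilon/2$ with probability tending to one. FSPD then turns an estimator that is consistent in scaled Frobenius norm into an inconsistent one.

## 3. The clique lift for fixed support positive definiteness

### 3.1 From distance to error

Let $N=(\epsilon I-\widehat\Sigma)_+$. The Frobenius distance from $\widehat\Sigma$ to $\mathcal S_0$ is $\|N\|_{\rm F}$. We use two elementary facts. First, if $B'\succeq tI$, then $tI-B\preceq B'-B$, and Weyl's monotonicity theorem gives

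$$\|(tI-B)_+\|_{(q)}\le\|B-B'\|_{(q)}. \tag{1}$$

Second, every $B\in\mathcal S_0$ satisfies

$$\langle B-\widehat\Sigma,N\rangle=\langle B-\epsilon I,N\rangle+\|N\|_{\rm F}^2\ge\|N\|_{\rm F}^2. \tag{2}$$

**Lemma 1.** *Let $\Phi,\Sigma\in\mathcal S_0$ and $\rho\ge1$. If $\|\Phi-\widehat\Sigma\|_{\rm F}\le\rho\|N\|_{\rm F}$, then $\|\Phi-\Sigma\|_{\rm F}\le\rho\|E\|_{\rm F}$.*

*Proof.* By (2), $\|B-\widehat\Sigma-N\|_{\rm F}^2\le\|B-\widehat\Sigma\|_{\rm F}^2-\|N\|_{\rm F}^2$ for $B\in\mathcal S_0$. Apply this to $B=\Phi$ and $B=\Sigma$. The triangle and Cauchy–Schwarz inequalities give

$$\|\Phi-\Sigma\|_{\rm F}\le\sqrt{\rho^2-1}\,\|N\|_{\rm F}+\sqrt{\|E\|_{\rm F}^2-\|N\|_{\rm F}^2}\le\rho\|E\|_{\rm F}. \qquad ∎$$

### 3.2 The choice of the correction

We seek a small $X\in\mathcal L_G$ with $X\succeq N$. Write

$$N=\sum_{j=1}^r\nu_jv_jv_j^\top,\qquad \nu_1\ge\dots\ge\nu_r>0,$$

with orthonormal $v_j$. Let $C_1,\dots,C_m$ partition the indices, and let $P_a$ be the coordinate projection onto $C_a$. For each $a$, apply Gram–Schmidt orthonormalization to $P_av_1,\dots,P_av_r$, in this order. Call the results $w_{a1},\dots,w_{ar}$, with $w_{aj}=0$ when $P_av_j$ lies in the span of its predecessors. The *block majorant* of $N$ is

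$$X=\sum_{a=1}^m\sum_{j=1}^r\nu_jw_{aj}w_{aj}^\top. \tag{3}$$

**Lemma 2.** *For any $N\succeq0$, the matrix (3) is block diagonal with blocks $C_a$, and*

$$X\succeq N,\qquad \|X\|_2=\|N\|_2,\qquad \|X\|_{(q)}\le m^{1/q}\|N\|_{(q)}.$$

*Proof.* We compare spectral projections, as in the spectral order of Olson (1971). Each $w_{aj}$ is supported on $C_a$, and the nonzero $w_{aj}$ are orthonormal. Hence $\Pi_k=\sum_a\sum_{j\le k}w_{aj}w_{aj}^\top$ is an orthogonal projection. Its range contains $v_j=\sum_aP_av_j$ for $j\le k$, so $\Pi_k\succeq\sum_{j\le k}v_jv_j^\top$. With $\nu_{r+1}=0$,

$$X=\sum_{k=1}^r(\nu_k-\nu_{k+1})\Pi_k\succeq\sum_{k=1}^r(\nu_k-\nu_{k+1})\sum_{j\le k}v_jv_j^\top=N.$$

Also, (3) is a spectral decomposition in which each index $j$ contributes at most $m$ eigenvalues, all equal to $\nu_j$. The norm statements follow. ∎

Now partition the vertices of $G$ into cliques, and let $m$ be the largest number of cliques in one connected component. Both $\widehat\Sigma$ and $N$ are block diagonal over the components. Form (3) within each component and let $X$ be the direct sum. The *clique lift* is

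$$\Psi=\widehat\Sigma+X.$$

### 3.3 Statistical properties of the clique lift

**Theorem 1.** *For every $\widehat\Sigma\in\mathcal L_G$, we have $\Psi\in\mathcal S_G$ and $\|\Psi-\widehat\Sigma\|_2=(\epsilon-\widehat\gamma_1)_+$. If $\gamma_1\ge\epsilon$, in particular under (A1), then*

$$\|\Psi-\Sigma\|_2\le2\|E\|_2,\qquad \|\Psi-\Sigma\|_{\rm F}\le\sqrt m\,\|E\|_{\rm F},$$

*and $\|\Psi-\Sigma\|_{(q)}\le(1+m^{1/q})\|E\|_{(q)}$ for all $q$. If (A2) also holds, then $\|\Psi-\Sigma\|_{\rm F}=O_P(1)\|E\|_{\rm F}$, whatever $m$ is.*

*Proof.* The blocks of $X$ are cliques, so $X\in\mathcal L_G$. The conclusions of Lemma 2 pass to direct sums. Thus $\Psi\succeq\widehat\Sigma+N\succeq\epsilon I$ and $\|X\|_2=(\epsilon-\widehat\gamma_1)_+$.

Lemma 2, (1) and the triangle inequality give the Schatten bounds, of which $q=\infty$ is the spectral bound. Lemma 1 with $\rho=\sqrt m$ gives the Frobenius bound.

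Finally, $\|X\|_{\rm F}\le\sqrt p\,|\widehat\gamma_1-\gamma_1|$. As in Choi et al. (2016), (A2) and the Hoffman–Wielandt inequality make this $O_P(1)\|E\|_{\rm F}$. ∎

**Remark 1 (equality of supports).** When $G$ is the support graph of $\widehat\Sigma$, no new off-diagonal entry appears, but an old one could cancel. To exclude this, use

$$(1-\tau)\Psi+\tau\{\widehat\Sigma+(\epsilon-\widehat\gamma_1)_+I\}.$$

For all but finitely many $\tau\in(0,1)$, this matrix has exactly the off-diagonal support of $\widehat\Sigma$. It lies in $\mathcal S_G$, keeps the spectral bound, and adds at most the arbitrarily small amount $2\tau\sqrt p$ to the Frobenius factor. The same device applies in Section 4.

### 3.4 Optimality

The best Frobenius factor on the support $G$ is

$$
C(G)=\inf_{\Phi:\mathcal L_G\to\mathcal S_G}\ 
\sup_{\substack{\widehat\Sigma\in\mathcal L_G,\ \Sigma\in\mathcal S_0\\ \widehat\Sigma\ne\Sigma}}
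\frac{\|\Phi(\widehat\Sigma)-\Sigma\|_{\rm F}}{\|\widehat\Sigma-\Sigma\|_{\rm F}}, \tag{4}
$$

where the infimum is over all maps.

Let $\alpha(H)$ be the independence number of a graph $H$, and let $J$ be the all-ones matrix. The number $\vartheta(H)$ of Lovász (1979) is the least $t$ for which some $\Theta\in\mathcal L_H$ with constant diagonal $t$ satisfies $\Theta\succeq J$. Write $\alpha^*$ and $\vartheta^*$ for the maxima of these numbers over the components of $G$.

**Theorem 2.** *For every graph $G$,*

$$
C(G)=\sup_{A\in\mathcal L_G\setminus\mathcal S_0}
\frac{\operatorname{dist}_{\rm F}(A,\mathcal S_G)}{\operatorname{dist}_{\rm F}(A,\mathcal S_0)},
\qquad \alpha^*\le C(G)^2\le\vartheta^*. \tag{5}
$$

*The Frobenius projection onto $\mathcal S_G$ attains $C(G)$. If $G$ is perfect, then $C(G)=\sqrt{\alpha^*}$, and the clique lift for a minimum clique partition attains this value together with the spectral factor 2.*

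*Proof.* Let $\kappa\ge1$ be the supremum in (5). For a given $A$, write $N=(\epsilon I-A)_+$.

*The identity.* By Lemma 1 the projection has factor at most $\kappa$, so $C(G)\le\kappa$. Taking $\Sigma=tI$ with $t\to\infty$ shows $C(G)\ge1$.

Suppose that $A$ has distance ratio $\rho>1$. Rescale $A-\epsilon I$ so that $\|N\|_{\rm F}=1$, and set

$$\Sigma=A+N,\qquad \widehat\Sigma=\pi_G\Sigma,\qquad y=\|\pi_GN\|_{\rm F}.$$

We have $y<1$, since otherwise $\Sigma\in\mathcal S_G$ and $\rho=1$. Also $\|E\|_{\rm F}^2=1-y^2$, and $E$ is orthogonal to $\mathcal L_G$. Every $\Phi\in\mathcal S_G$ has $\|\Phi-\widehat\Sigma\|_{\rm F}\ge\rho-y$, and therefore

$$\|\Phi-\Sigma\|_{\rm F}^2\ge1-y^2+(\rho-y)^2=\rho^2(1-y^2)+(1-\rho y)^2\ge\rho^2\|E\|_{\rm F}^2.$$

Hence $C(G)=\kappa$.

*The lower bound.* Take a component $H$ containing an independent set $U$ of size $\alpha^*$. Let the vector $v$ equal 1 on $U$, $\tau>0$ on the rest of $H$, and 0 elsewhere. The matrix

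$$L=\sum_{\text{edges }ij\text{ of }H}(v_je_i-v_ie_j)(v_je_i-v_ie_j)^\top+\sum_{i\notin H}e_ie_i^\top$$

is positive semidefinite and lies in $\mathcal L_G$. Since $H$ is connected, its kernel is spanned by $v$. For $A=(\epsilon-1)I+tL$ with $t$ large, we get $N=vv^\top/\|v\|^2$. By (2), every $\Phi\in\mathcal S_G$ satisfies

$$1\le\langle\Phi-A,N\rangle\le\|\Phi-A\|_{\rm F}\|\pi_GN\|_{\rm F}.$$

As $\tau\to0$, $\|\pi_GN\|_{\rm F}^2\to1/\alpha^*$. Thus $\kappa^2\ge\alpha^*$.

*The upper bound.* Let $\Phi$ be the projection of $A$ onto $\mathcal S_G$, and put $Y=\Phi-A$. The point $2\epsilon I$ is strictly feasible. The optimality conditions therefore give $Z\succeq0$ with $Y=\pi_GZ$ and $\langle Z,\Phi-\epsilon I\rangle=0$. We may set the entries of $Z$ between different components to zero. Then

$$\|Y\|_{\rm F}^2=\langle Z,Y\rangle=\langle Z,\epsilon I-A\rangle\le\langle Z,N\rangle\le\|Z\|_{\rm F}\|N\|_{\rm F}.$$

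To bound $\|Z\|_{\rm F}$ we pass to the entrywise square, as Coutinho et al. (2024) do. On a component $H$, the matrix $Z[H]\circ Z[H]$ is positive semidefinite by Schur's product theorem. An optimal $\Theta$ is positive semidefinite, so its entries are at most $\vartheta(H)$. Hence

$$\|Z[H]\|_{\rm F}^2=\langle J,Z[H]\circ Z[H]\rangle\le\langle\Theta,Z[H]\circ Z[H]\rangle\le\vartheta^*\|Y[H]\|_{\rm F}^2.$$

Summing over components and using the previous display gives $\|Y\|_{\rm F}\le\sqrt{\vartheta^*}\|N\|_{\rm F}$.

*Perfect graphs.* A perfect graph $H$ has a partition into $\alpha(H)$ cliques (Lovász, 1972). So Theorem 1 applies with $m=\alpha^*$. ∎

Perfect graphs include all chordal and all bipartite graphs. For the band $|i-j|\le h$ with $h\ge1$, consecutive blocks of length $h+1$ are optimal, and $C(G)=\lceil p/(h+1)\rceil^{1/2}$ exactly. A dimension-free factor for narrow bands is therefore impossible under (A1) alone.

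## 4. The windowed lift and dimension-free bounds

We now use the usual condition that the true eigenvalues are bounded:

$$\textbf{(B)}\qquad 2\epsilon\le\gamma_1\le\gamma_p\le K\epsilon.$$

Unlike (A2), it does not involve the estimator. Its first inequality holds as soon as a cut-point satisfying (A1) is halved. Let $C_K(G)$ be defined as in (4), with $\Sigma$ restricted by (B).

### 4.1 Local corrections

We correct overlapping principal submatrices and average the corrections. The averaging follows the IMS localization method (Cycon et al., 1987). Averages of overlapping blocks also appear in the analysis of tapering by Cai et al. (2010).

Fix a partition of $G$ into cliques $C_a$. A *window system* is a finite family of nonnegative functions $\phi_k$ of the clique index, with $\sum_k\phi_k(a)^2=1$ for every $a$. Let $W_k$ be the union of the $m_k$ cliques on which $\phi_k>0$. Let $D_k$ be the diagonal matrix equal to $\phi_k(a)$ on $C_a$. Define

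$$T(B)=\sum_kD_kBD_k,\qquad \Lambda=\max_a\sum_{k:\,\phi_k(a)>0}m_k\|\phi_k\|_\infty^2 .$$

We call $\Lambda$ the *load*. The system has *leakage at most $\theta$* if there is a linear map $R$ on all symmetric matrices such that

- $R(B)=B-T(B)$ for $B\in\mathcal L_G$;
- $\|R(B)\|\le\theta\|B\|$ for all $B$, in both the spectral and the Frobenius norm.

Both $T$ and $R$ map $\mathcal L_G$ into itself.

For a matrix $B$ and a real level $t$, let $X_k$ be the block majorant of $(tI-B[W_k])_+$ for the cliques in $W_k$, padded with zeros. Put

$$\Delta_t(B)=\sum_kD_kX_kD_k\in\mathcal L_G.$$

**Lemma 3.** *We have $T(B)+\Delta_t(B)\succeq tI$. For every $B'\succeq tI$,*

$$\|\Delta_t(B)\|_2\le\|B-B'\|_2,\qquad \|\Delta_t(B)\|_{\rm F}\le\sqrt\Lambda\,\|B-B'\|_{\rm F}.$$

*In particular, $\Delta_t(B)=0$ if $B\succeq tI$.*

*Proof.* Lemma 2 gives $D_k(B+X_k)D_k\succeq tD_k^2$. Summing and using $\sum_kD_k^2=I$ proves the first claim.

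Since $B'[W_k]\succeq tI$, Lemma 2 and (1) give

$$0\preceq X_k\preceq\|B-B'\|_2I,\qquad \|X_k\|_{\rm F}^2\le m_k\|(B-B')[W_k]\|_{\rm F}^2.$$

The first of these yields the spectral bound. Next, $\Delta_t(B)$ is block diagonal, and its block on $C_a$ is the convex combination $\sum_k\phi_k(a)^2X_k[C_a]$. By convexity,

$$\|\Delta_t(B)\|_{\rm F}^2\le\sum_k\|\phi_k\|_\infty^2\|X_k\|_{\rm F}^2\le\sum_km_k\|\phi_k\|_\infty^2\|(B-B')[W_k]\|_{\rm F}^2.$$

Each squared entry of $B-B'$ has total weight at most $\Lambda$ in the last sum. ∎

One application of Lemma 3 corrects $T(\widehat\Sigma)$ and leaves the remainder $R(\widehat\Sigma)$. We treat the successive remainders in the same way. The *windowed lift* is

$$
\Psi_{\rm W}=\widehat\Sigma+\sum_{j\ge0}\Delta_{t_j}(R^j\widehat\Sigma),
\qquad t_0=2\epsilon,\quad t_j=-2^{-j}\epsilon\ \ (j\ge1). \tag{6}
$$

**Theorem 3.** *Let $K\ge2$, and let the windows have load $\Lambda$ and leakage at most $1/(2K)$. For every $\widehat\Sigma\in\mathcal L_G$, the sum (6) is finite and $\Psi_{\rm W}\in\mathcal S_G$. Moreover:*

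1. *Under (B),*
$$\|\Psi_{\rm W}-\Sigma\|_2\le(2+K^{-1})\|E\|_2,\qquad \|\Psi_{\rm W}-\Sigma\|_{\rm F}\le\big(1+\tfrac43\sqrt\Lambda\big)\|E\|_{\rm F}.$$
2. *If $\gamma_1\ge2\epsilon$ and $\|\widehat\Sigma\|_2\le K\epsilon$, all terms with $j\ge1$ vanish, and the two factors improve to $2$ and $1+\sqrt\Lambda$.*

*Proof.* Put $\theta=1/(2K)\le1/4$. For large $j$ we have $\|R^j\widehat\Sigma\|_2\le4^{-j}\|\widehat\Sigma\|_2\le2^{-j}\epsilon$, so the $j$th term vanishes. Telescoping gives $\widehat\Sigma=\sum_{j\ge0}T(R^j\widehat\Sigma)$. By Lemma 3,

$$\Psi_{\rm W}=\sum_{j\ge0}\{T(R^j\widehat\Sigma)+\Delta_{t_j}(R^j\widehat\Sigma)\}\succeq\sum_{j\ge0}t_jI=\epsilon I.$$

If $\|B\|_2\le K\epsilon$ and $j\ge1$, then $\|R^jB\|_2\le(2K)^{-j}K\epsilon\le2^{-j}\epsilon$, and hence

$$R^jB\succeq t_jI. \tag{7}$$

Under (B), it follows that $R^j\Sigma\succeq t_jI$ for all $j\ge0$. Apply Lemma 3 with $B=R^j\widehat\Sigma$ and $B'=R^j\Sigma$, and sum over $j$:

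$$\|\Psi_{\rm W}-\widehat\Sigma\|_2\le\frac{\|E\|_2}{1-\theta},\qquad \|\Psi_{\rm W}-\widehat\Sigma\|_{\rm F}\le\frac{\sqrt\Lambda\,\|E\|_{\rm F}}{1-\theta}. \tag{8}$$

The triangle inequality proves part 1. For part 2, (7) with $B=\widehat\Sigma$ removes the terms $j\ge1$, and Lemma 3 with $B'=\Sigma$ bounds the remaining term. ∎

The next lemma supplies our lower bounds. We write $|H|$ for the number of vertices of $H$ and $L_H$ for its Laplacian.

**Lemma 4.** *Let $K\ge2$ and $g\ge1$. Let $H$ be a nonempty subgraph of $G$ whose vertex set induces maximum degree at most $g$ in $G$. If $L_H$ has $r$ eigenvalues below $4g/K$, then*

$$C_K(G)\ge\frac12\sqrt{\frac{|H|}{(g+1)r}}-1.$$

*Proof.* Let $\widehat\Sigma$ be the direct sum of $K\epsilon L_H/(2g)$ on $H$ and $2\epsilon I$ elsewhere. Its eigenvalues lie in $[0,K\epsilon]$. Obtain $\Sigma$ by raising those below $2\epsilon$ to $2\epsilon$. Then (B) holds and $0<\|E\|_{\rm F}\le2\epsilon\sqrt r$.

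Let $x$ be the indicator vector of $H$. Since $x^\top\widehat\Sigma x=0$, every $\Phi\in\mathcal S_G$ has $x^\top(\Phi-\widehat\Sigma)x\ge\epsilon|H|$. This sum has at most $(g+1)|H|$ nonzero terms, so

$$\|\Phi-\widehat\Sigma\|_{\rm F}\ge\epsilon\sqrt{|H|/(g+1)}.$$

The triangle inequality completes the proof. ∎

### 4.2 Banding and tapering estimators

Let $G_{s,h,d}$ have vertex set $\{1,\dots,s\}^d$, with distinct $i,j$ adjacent when $\|i-j\|_\infty\le h$, where $1\le h<s$. The case $d=1$ is ordinary banding, with $s=p$. Larger $d$ covers spatial data on a lattice.

**Theorem 4.** *Let $K\ge2$. The graph $G_{s,h,d}$ has an explicit window system with leakage at most $1/(2K)$ and load at most $(2\pi\sqrt{dK})^d$. In particular, under (B), every banded estimator satisfies*

$$\|\Psi_{\rm W}-\Sigma\|_{\rm F}\le(1+4K^{1/4})\,\|\widehat\Sigma-\Sigma\|_{\rm F}. \tag{9}$$

*For $K\ge3$, with constants depending only on $d$,*

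$$C_K(G_{s,h,d})\asymp\min\{s/h,\sqrt K\}^{d/2}.$$

*Proof.* Assign vertex $i$ to the clique $a(i)=(\lceil i_1/h\rceil,\dots,\lceil i_d/h\rceil)$. The clique indices of adjacent vertices differ by at most one in each coordinate. Put $\ell=\lfloor\pi\sqrt{dK}\rfloor$ and

$$f(x)=\sqrt{\frac2{\ell+1}}\,\sin\frac{\pi x}{\ell+1}\quad(1\le x\le\ell),$$

with $f=0$ at all other integers. Then $\sum_xf(x)^2=1$ and $\sum_xf(x)f(x+1)=c$, where $c=\cos\{\pi/(\ell+1)\}$.

Take $\phi_k(a)=\prod_{u=1}^df(a_u-k_u)$ for $k\in\mathbb Z^d$, discarding empty windows. Each clique lies in $\ell^d$ windows, and each window has at most $\ell^d$ cliques. Thus

$$\Lambda\le\ell^{2d}\{2/(\ell+1)\}^d\le(2\ell)^d.$$

On $\mathcal L_G$, the map $T$ multiplies entry $(i,j)$ by $c$ once for each coordinate in which $a(i)$ and $a(j)$ differ. It therefore agrees there with $T_1\cdots T_d$, where

$$T_u(B)=\frac{1+c}2B+\frac{1-c}2S_uBS_u,\qquad S_u=\operatorname{diag}\big((-1)^{a_u(i)}\big).$$

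In both norms, $T_u$ is a contraction and $\mathrm{Id}-T_u$ has norm at most $1-c$. Hence $R=\mathrm{Id}-T_1\cdots T_d$ has norm at most

$$d(1-c)\le\frac{d\pi^2}{2(\ell+1)^2}\le\frac1{2K}.$$

Theorem 3 gives (9), because $\frac43\sqrt{2\pi}<4$. Together with Theorem 1 for $m=\lceil s/h\rceil^d$, it also gives the upper bound on $C_K$.

For the lower bound, put $g=3^d-1$ and

$$b=\max\big\{1,\ \min(\lceil s/h\rceil,\lfloor\sqrt{K/g}\rfloor)\big\}.$$

Let $H$ be the nearest-neighbour grid on $\{1,1+h,\dots,1+(b-1)h\}^d$. These vertices induce degree at most $g$ in $G$. If $b\ge2$, the smallest nonzero eigenvalue of $L_H$ is $4\sin^2\{\pi/(2b)\}\ge4/b^2\ge4g/K$. So $r=1$ in all cases, and Lemma 4 gives $C_K+1\ge\frac12(b/3)^{d/2}$.

Also $C_K\ge1$: take $\widehat\Sigma$ midway between $\Sigma=2\epsilon I$ and $\Sigma=K\epsilon I$, and use the triangle inequality. Thus $C_K\ge\frac14(b/3)^{d/2}$. Finally, $b\ge\min\{s/h,\sqrt K\}/(2\sqrt g)$. ∎

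These inequalities hold for every realization. Under (B) with fixed $K$, any spectral or Frobenius risk bound for a banding or tapering estimator therefore passes to a PD estimator with the same bandwidth. No further condition on $n$, $p$, $h$ or the distribution is needed. In the Gaussian example of Section 2.2, the windowed lift keeps the rate $n^{-1/2}$ while FSPD is inconsistent.

**Remark 2 (unknown eigenvalue bounds).** Assume only (A1), and put $\delta=\gamma_1-\epsilon$. Translating all matrices by $(\delta-\epsilon)I$ gives (B) with cut-point $\delta$ and

$$K=1+\frac{\gamma_p-\epsilon}{\gamma_1-\epsilon}.$$

The Frobenius projection onto $\mathcal S_G$ moves $\widehat\Sigma$ no farther than the corresponding windowed lift does. By (8), it satisfies (9) with this $K$, and it requires no knowledge of $\gamma_1$ or $\gamma_p$.

### 4.3 Supports that admit a dimension-free bound

The *quotient* of a clique partition has one vertex for each clique. Two distinct cliques are adjacent if an edge of $G$ joins them.

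A class of graphs of bounded degree is *hyperfinite* if, for every $\eta>0$, there is $b$ such that each member $H$ can be split into components of at most $b$ vertices by deleting at most $\eta|H|$ vertices. Examples are planar graphs of bounded degree and subgraphs of a lattice of fixed dimension. Expander families are not hyperfinite.

We use the following theorem of Romero et al. (2021, Theorem 1.6 of the arXiv version); see also Elek (2021, Section 3).

> If a hyperfinite class of bounded degree is closed under subgraphs, then for every $\eta>0$ there is $b$ with this property: each member has a random vertex set that contains any given vertex with probability at most $\eta$, and whose deletion always leaves components of at most $b$ vertices.

**Theorem 5.** *Let $\mathcal G$ be a family of graphs, each with a clique partition whose quotient has maximum degree at most $g_0\ge1$. The cliques may have any size. Let $\mathcal Q$ be the class of all subgraphs of the quotients. Then*

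$$\sup_{G\in\mathcal G}C_K(G)<\infty\ \text{ for every }K\ge2
\quad\Longleftrightarrow\quad \mathcal Q\text{ is hyperfinite}.$$

*In that case the windowed lift achieves a bounded factor, together with the spectral bounds of Theorem 3.*

*Proof of sufficiency.* Apply the quoted theorem with $\eta=1/(4g_0K)$. Partition the quotient into the remaining components and the deleted single vertices. Every part has at most $b$ vertices. Adjacent $a,a'$ are separated with probability $r_{aa'}\le2\eta$.

For a set $S$ of clique indices, let $y_S$ be the probability that $S$ is a part, and put $\phi_S=\sqrt{y_S}\,\mathbf 1_S$. These functions form a window system with load at most $b$.

Let $R$ multiply block $(a,a')$ by $r_{aa'}$ if $a\sim a'$, and by zero otherwise. Then $R=\mathrm{Id}-T$ on $\mathcal L_G$, and $\|R(B)\|_{\rm F}\le2\eta\|B\|_{\rm F}$. Writing $x_a$ for the restriction of a vector $x$ to $C_a$, we also have

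$$|x^\top R(B)x|\le2\eta\|B\|_2\sum_a\sum_{a'\sim a}\|x_a\|\|x_{a'}\|\le2\eta g_0\|B\|_2\|x\|^2.$$

The leakage is thus at most $1/(2K)$, and Theorem 3 applies.

*Proof of necessity.* Suppose that $\mathcal Q$ is not hyperfinite. We find subgraphs with very few small Laplacian eigenvalues. This obstruction is related to the ghost operators of Roe and Willett (2014).

*Step 1: reduction to bounded degree.* For each edge of the quotient of $G$, choose one edge of $G$ representing it. Let $G'$ be the subgraph induced by the chosen endpoints. It has at most $g_0$ vertices in each clique, so its degree is at most $g=g_0(g_0+1)$. Let $\mathcal G'$ be the class of all subgraphs of the graphs $G'$.

We claim that $\mathcal G'$ is not hyperfinite. Suppose it were, and take $F\in\mathcal Q$. The part of $G'$ in the cliques of $F$ has at most $g_0|F|$ vertices. Split it into components of size at most $b$ by deleting at most $\eta g_0|F|$ vertices. Delete from $F$ every clique that lost a vertex. A remaining component of $F$ with at least one edge corresponds to a connected surviving subgraph of $G'$ with at least as many vertices. Its size is therefore at most $b$. This would make $\mathcal Q$ hyperfinite.

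*Step 2: expansion of small sets.* There is $\eta\in(0,1)$ such that, for every $b$, some nonempty $H\in\mathcal G'$ satisfies

$$|\partial_HS|>\eta|S|\quad\text{whenever }1\le|S|\le b, \tag{10}$$

where $\partial_HS$ is the set of edges of $H$ leaving $S$. Otherwise, for every $\eta$ there would be a $b$ allowing us to exhaust any member of $\mathcal G'$ by successively removing sets that violate (10) in the current graph. Deleting from each such set its endpoints of the current boundary edges would show that $\mathcal G'$ is hyperfinite. This is the peeling argument of Elek (2021, Proposition 2.1).

*Step 3: counting eigenvalues.* Fix an integer $t\ge1$, and take $H$ satisfying (10) with $b=(g+1)^t$. Let $f$ be supported on at most $b$ vertices. As in Cheeger's inequality, integrate (10) over the level sets of $f^2$ and apply Cauchy–Schwarz:

$$\eta\|f\|^2\le\sum_{\text{edges }ij\text{ of }H}|f_i^2-f_j^2|\le(f^\top L_Hf)^{1/2}(2g\|f\|^2)^{1/2}.$$

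Put $P=I-L_H/(2g)\succeq0$ and $\beta=\eta^2/(4g^2)$. The display shows that every principal submatrix of $P$ of order at most $b$ has norm at most $1-\beta$. Walks of length $t$ from a vertex $i$ stay in a ball of at most $b$ vertices. Hence $(P^t)_{ii}\le(1-\beta)^t$.

Set $K=4/\beta$, which does not depend on $t$. Each of the $r$ eigenvalues of $L_H$ below $4g/K$ gives an eigenvalue of $P$ above $1-\beta/2$. Therefore

$$r(1-\beta/2)^t\le\operatorname{tr}P^t\le|H|(1-\beta)^t\le|H|(1-\beta/2)^{2t}.$$

Thus $|H|/r\to\infty$ as $t\to\infty$, and Lemma 4 gives $\sup_{G\in\mathcal G}C_K(G)=\infty$. ∎

### 4.4 Computation

Given the cliques and windows, neither estimator requires an optimization routine. The clique lift needs the $r$ eigenpairs of $\widehat\Sigma$ below $\epsilon$, and its orthonormalizations take $O(pr^2)$ operations. Theorem 1 holds for any clique partition, including a greedy one.

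For bandwidth $h$, the windows have order $O(h\sqrt K)$, and each term of (6) costs $O(ph^2K^{3/2})$ operations. At most $1+\log_2\max\{1,\|\widehat\Sigma\|_2/\epsilon\}$ terms are nonzero. For the general families of Theorem 5, we assert only that suitable windows exist.

## 5. Positive definite modification of precision matrix estimators

The proofs use only symmetry and the stated eigenvalue bounds. Theorems 1–5 therefore hold for any symmetric estimator $\widehat\Omega$ of $\Omega=\Sigma^{-1}$, with the assumptions imposed on $\Omega$ and $\widehat\Omega$. In that setting $G$ is the selected graphical model. If it is decomposable, then it is chordal and hence perfect, so the clique lift has the exactly optimal Frobenius factor.

## 6. Concluding remarks

Choi et al. (2016) end by asking what the restriction to linear shrinkage costs in Frobenius norm. Our results separate two costs. Linear shrinkage can lose a factor of order $\sqrt p$ on every support, even when $\Sigma$ has condition number 2. The support constraint itself costs exactly $\sqrt{\alpha^*}$ on perfect graphs. On bands, under (B), it costs only the order $\min\{(p/h)^{1/2},K^{1/4}\}$.

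Two questions remain open. For imperfect graphs, we have not shown that the optimal factor $C(G)$ can be attained together with spectral factor 2. We also do not know whether the term $K^{-1}$ in Theorem 3 can be removed when $\|\widehat\Sigma\|_2$ is unrestricted.

## References

Bickel, P. and Levina, E. (2008a). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Bickel, P. and Levina, E. (2008b). Regularized estimation of large covariance matrices. *Ann. Statist.* 36, 199–227.

Bien, J., Bunea, F. and Xiao, L. (2016). Convex banding of the covariance matrix. *J. Amer. Statist. Assoc.* 111, 834–845.

Cai, T., Zhang, C.-H. and Zhou, H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* 38, 2118–2144.

Choi, Y.-G., Lim, J., Roy, A. and Park, J. (2016). Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. arXiv:1606.03814.

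Coutinho, G., Spier, T. J. and Zhang, S. (2024). Conic programming to understand sums of squares of eigenvalues of graphs. arXiv:2411.08184.

Cycon, H., Froese, R., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer.

Damase, S. S. and Pascoe, J. E. (2026). On positive definite thresholding of correlation matrices. arXiv:2603.11040.

Elek, G. (2021). Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.* 149. arXiv:1912.00806.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* 36, 2717–2756.

Guillot, D. and Rajaratnam, B. (2012). Retaining positive definiteness in thresholded matrices. *Linear Algebra Appl.* 436. arXiv:1108.3325.

Higham, N. (1988). Computing a nearest symmetric positive semidefinite matrix. *Linear Algebra Appl.* 103, 103–118.

Liu, H., Wang, L. and Zhao, T. (2014). Sparse covariance matrix estimation with eigenvalue constraints. *J. Comput. Graph. Statist.* 23, 439–459.

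Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Math.* 2, 253–267.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1–7.

Olson, M. P. (1971). The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice. *Proc. Amer. Math. Soc.* 28, 537–544.

Roe, J. and Willett, R. (2014). Ghostbusting and property A. *J. Funct. Anal.* 266, 1674–1684.

Romero, M., Wrochna, M. and Živný, S. (2021). Treewidth-pliability and PTAS for Max-CSPs. *Proc. SODA 2021*. arXiv:1911.03204 (October 2020 version).

Rothman, A. (2012). Positive definite estimators of large covariance matrices. *Biometrika* 99, 733–740.

Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Amer. Statist. Assoc.* 107, 1480–1491.
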